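\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath, amsfonts}
\usepackage{amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}

\title{On a phase transition in the error of Laplace approximations
for binary mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\subsubsection*{Summary}
In a mixed model with clusters of size $m$, the order-$k$ Laplace
approximation to the log-likelihood is generally expected to be in error
by $O(m^{-k})$ per cluster. We prove that this is false for the probit
link as soon as the random effects variance $\sigma^2$ exceeds $1/k$. The
mean error is then of size $m^{-1/\sigma^2+o(1)}$ per cluster, whatever the
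order. We find its leading term for a class of high-dimensional integrals
which includes multilevel models. We also find necessary and sufficient
conditions for Laplace and adaptive quadrature estimators to be efficient
in this regime, and show that the first-order approximation shrinks all
variance components by a common factor. For the complementary log-log
link, no fixed number of quadrature points gives an efficient estimator
when $m$ grows as a power of the number of clusters, however large the power.
\\ \\\textbf{Keywords}: Adaptive quadrature; Generalized linear mixed model;
Laplace approximation; Stirling series; Variance component

\section{Introduction}
The log-likelihood of a generalized linear mixed model has the form
\begin{equation}
  \label{eq:integral}
  \ell = \log \int_{\mathbb{R}^d} \exp\{-g(v)\}\, dv,
\end{equation}
where $v$ contains the random effects. In practice $\ell$ is usually
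replaced by a Laplace approximation, or by adaptive Gauss--Hermite
quadrature if the integral factorizes. One would like to know when this
replacement leaves the inference unchanged.

Suppose that each random effect belongs to a cluster of $m$ observations.
Working from the formal series of \cite{Shun1995}, \cite{Ogden2018} obtains
the rate $O_p(dm^{-k})$ for the error of the order-$k$ Laplace
approximation in nested models with a canonical link, and raises the
question of when the resulting estimator is efficient. For independent
clusters, polynomial rates in $m$ are given by \cite{Vonesh1996} and
\cite{Ogden2017} for the first-order approximation. \cite{Bianconcini2014}
and \cite{Stringer2022} give rates for adaptive quadrature, with an exponent
that grows with the number of points. \cite{Tang2021}, \cite{Katsevich2024} and
\cite{Katsevich2026} prove remainder bounds in growing dimension when $g$ has
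large curvature in every direction. Together, these results suggest that if
$d$ is at most a power of $m$, some approximation of fixed order is as good as
the exact likelihood.

We show that this is wrong for two of the three standard links for binary
data. The information about any one random effect is of order $m$, but a few
clusters have responses which are all, or nearly all, equal. Their integrands
never become Gaussian. For the probit link they converge to the integrand of
Euler's gamma function, and Laplace's method becomes Stirling's series at a
bounded argument. Above a critical variance these clusters dominate the
error, and raising the order changes only the constant.

Poor accuracy for binary data with large variances, and downward bias of the
Laplace variance estimator, are familiar from numerical studies such as those
of \cite{Lesaffre2001}, \cite{Rabe2005} and \cite{Joe2008}. The power-law tail
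of the probit-normal distribution, which governs the number of extreme
clusters, is known in credit risk \citep{Lucas2003}. We are not aware of earlier
work which derives error rates or efficiency thresholds from it. A recent
preprint (arXiv:2612.37282) exhibits a different failure of adaptive
quadrature, which requires a likelihood that is not log-concave. All the
integrands considered here are strongly log-concave.

In Section \ref{sec:main} we find the leading term of the error in Laplace
approximations of every order, for integrals which need not factorize. In
Section \ref{sec:applications} we apply this to two-level and multilevel
models, and determine the effect on the estimators.

\section{Error in the log-likelihood approximation}
\label{sec:main}
\subsection{The model}
Let $v\sim N_d(\beta 1,\Sigma)$ and $Q=\Sigma^{-1}$. Given $v$, let
$Y_1,\ldots,Y_d$ be independent binomial variables with $m$ trials and success
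probabilities $F(v_j)$. The probit link has $F=\Phi$, and the complementary
log-log link has $F(v)=1-\exp(-e^v)$. Up to a constant, the log-likelihood is
\eqref{eq:integral} with
\begin{align*}
g(v)&=\sum_{j=1}^d h_j(v_j)-\log\phi_d(v;\beta1,\Sigma),\\
h_j&=-Y_j\log F-(m-Y_j)\log(1-F),
\end{align*}
where $\phi_d$ is the normal density. Each $h_j$ is convex for both links, so
$g$ has a unique minimizer $\hat v$. Write $G=g''(\hat v)^{-1}$.

Let $r_j=\min(Y_j,m-Y_j)$. We call cluster $j$ \emph{saturated} if $r_j=0$.

\subsection{Laplace approximations and adaptive quadrature}
For $0<s\le1$ define
\begin{equation}
\label{eq:ls}
\ell(s)=-g(\hat v)+\log\int\exp\big[-s^{-2}\{g(\hat v+sx)-g(\hat v)\}\big]\,dx,
\end{equation}
so that $\ell(1)=\ell$. As $s\to0$ with $g$ fixed, $\ell(s)$ has an asymptotic
expansion $\tilde\ell_1+\sum_{l\ge1}e_ls^{2l}$, where
$\tilde\ell_1=-g(\hat v)+\frac12\log\det(2\pi G)$. As in \cite{Ogden2018}, the
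order-$k$ Laplace approximation and its error are
\[
\tilde\ell_k=\tilde\ell_1+\sum_{l=1}^{k-1}e_l,\qquad \epsilon_k=\tilde\ell_k-\ell.
\]
The derivative arrays of $g$ of order three or more are diagonal. The
expansion of \cite{Shun1995} therefore expresses $e_l$ as a finite linear
combination, with universal coefficients, of the sums
\begin{equation}
\label{eq:graph}
\sum_{j:\mathcal V\to\{1,\ldots,d\}}\ \prod_{\nu\in\mathcal V}
h_{j(\nu)}^{(\deg\nu)}(\hat v_{j(\nu)})\prod_{\text{edges }\nu\nu'}G_{j(\nu)j(\nu')}.
\end{equation}
There is one sum for each connected multigraph, with vertex set $\mathcal V$
and with loops allowed, which has $|\mathcal V|+l$ edges and all degrees at
least three.

When $d=1$, adaptive quadrature with $q$ points \citep{Liu1994} is
\begin{equation}
\label{eq:agq}
\tilde\ell_1+\log\sum_{i=1}^q\alpha_i\exp(z_i^2/2-\Delta_i),\qquad
\Delta_i=g(\hat v+G^{1/2}z_i)-g(\hat v),
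\end{equation}
where $z_i$ and $\alpha_i$ are the Gauss nodes and weights for the standard
normal distribution. For independent clusters it is applied to each cluster
separately. It equals $\tilde\ell_1$ when $q=1$. We say that it has order
$k=\lceil q/3\rceil$, which is its usual rate of convergence \citep{Jin2020}.

\subsection{The error for the gamma integral}
For either type of approximation, let $\cE(u)$ be its error for
\[
\log\Gamma(u)=\log\int_{-\infty}^\infty\exp(-ux-e^{-x})\,dx,\qquad u>0.
\]
For the order-$k$ Laplace approximation this is the error in Stirling's series,
\[
\cE_k(u)=(u-\tfrac12)\log u-u+\tfrac12\log(2\pi)
+\sum_{l=1}^{k-1}\frac{B_{l+1}}{l(l+1)u^l}-\log\Gamma(u),
\]
where the $B_l$ are the Bernoulli numbers. Put $J=\lfloor k/2\rfloor$. Expanding the
arctangent in Binet's second formula \citep[Section 12.32]{Whittaker1927} gives
\begin{equation}
\label{eq:binet}
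\cE_k(u)=2(-1)^{J+1}\int_0^\infty\int_0^{t/u}\frac{x^{2J}}{1+x^2}\,dx\,
\frac{dt}{e^{2\pi t}-1}.
\end{equation}
Thus $\cE_k$ has sign $(-1)^{J+1}$ on $(0,\infty)$, and $\cE_k'$ has the opposite
sign. Also $\cE_k(u)=O(u^{-k})$ and $\cE_k'(u)=O(u^{-k-1})$ as $u\to\infty$.

\subsection{Assumptions}
We let $m\to\infty$, and allow $d$ and $\Sigma$ to depend on $m$. The numbers
$\beta$, $\sigma^2$ and $K$ are fixed.

\begin{condition}
\label{cond:sigma}
For every $j$, $\Sigma_{jj}=\sigma^2$ and $\sum_{i\ne j}|Q_{ij}|\le Q_{jj}\le K$.
\end{condition}

\begin{condition}
\label{cond:d}
The dimension satisfies $d\le m^K$.
\end{condition}

Condition \ref{cond:sigma} holds for independent random effects, for a
stationary first-order autoregression, and for the multilevel models of
Section \ref{sec:multilevel}. Under this condition $Y_j$ has the same
distribution for every $j$. We write
\[
\pi_m=\Pr(r_j=0),\qquad \gamma=\frac1{\sigma^2},\qquad
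w_r=\frac{\Gamma(r+\gamma)}{r!\,\Gamma(\gamma)}.
\]
For the probit link, Lemma \ref{lem:counts} in Appendix \ref{app:main} shows that
$\Pr(r_j=r)\sim w_r\pi_m$ for each fixed $r$, and that
\begin{equation}
\label{eq:pi}
\pi_m\sim\Gamma(1+\gamma)\Pr\{|v_j|>\Phi^{-1}(1-1/m)\}=m^{-1/\sigma^2+o(1)}.
\end{equation}

\subsection{Error in log-likelihood approximations}
The following theorem is proved in Appendix \ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $F=\Phi$, fix $k\ge1$, and assume Conditions \ref{cond:sigma} and \ref{cond:d}.
\begin{enumerate}
\item[(a)] If $\sigma^2\le1/k$, then $E|\epsilon_k|\le d\,m^{-k+o(1)}$.
\item[(b)] If $\sigma^2>1/k$, then
\begin{equation}
\label{eq:main}
E\Big|\epsilon_k-\sum_{j=1}^d\cE_k(r_j+\gamma)\Big|=o(d\pi_m),
\end{equation}
and
\[
E(\epsilon_k)\sim A_k\,d\pi_m,\qquad
A_k=\sum_{r=0}^\infty w_r\cE_k(r+\gamma)\ne0.
\]
If also $\sum_{i,j}|\Sigma_{ij}|=o(d^2\pi_m)$, then
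$\epsilon_k/(d\pi_m)\to A_k$ in probability.
\end{enumerate}
\end{theorem}

Above the critical variance, the mean error is asymptotically a fixed multiple
of the expected number of saturated clusters. In terms of the latent intraclass
correlation $\sigma^2/(1+\sigma^2)$, the transition is at $1/(k+1)$. Every probit
model falls under part (b) once $k$ is large enough.

\subsection{Reduction to one-dimensional integrals}
The main step in the proof is a deterministic bound. Let $\epsilon_{k,j}$ be the
error of the order-$k$ Laplace approximation to the integral of $e^{-g}$ over
$v_j$ alone, with the other coordinates held at $\hat v$. Fix $0<\delta<1$, and put
\[
S=\{j:r_j\le m^\delta\},\qquad \tau_j=(1+r_j)^{-1/2}.
\]

\begin{proposition}
\label{prop:local}
Let $F=\Phi$, and assume Conditions \ref{cond:sigma} and \ref{cond:d}. There is a
constant $C$, depending only on $k$, $\delta$, $K$ and upper bounds for $|\beta|$ and
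$\sigma^2$, such that for $m\ge C$ and every value of $Y$,
\begin{equation}
\label{eq:local}
\Big|\epsilon_k-\sum_{j\in S}\epsilon_{k,j}\Big|\le(\log m)^C
\Big(\sum_{j\notin S}\tau_j^{2k}+\sum_{j\in S}\sum_{i\ne j}|Q_{ij}|\tau_i\Big).
\end{equation}
Moreover $|\hat v_j|\le C(\log m)^{1/2}$ and $|\epsilon_{k,j}|\le(\log m)^C$ for all $j$.
\end{proposition}

Each $\epsilon_{k,j}$ can be found by one-dimensional integration, so
$\tilde\ell_k-\sum_{j\in S}\epsilon_{k,j}$ is computable. It is similar in spirit
to the factorized corrections of \cite{Cseke2011}. The proof of Theorem
\ref{thm:main}(b) shows that for small $\delta$ its mean absolute error is smaller
than that of $\tilde\ell_k$ by a power of $m$.

\section{Application to random intercept models}
\label{sec:applications}
\subsection{A two-level random intercept model}
Let $F=\Phi$ and $\Sigma=\sigma^2I$, with $\sigma^2>1/k$. The errors add over
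clusters, so Theorem \ref{thm:main} may be applied to one cluster at a time. For any
number of clusters, of unequal sizes $n_j$ with $\min_jn_j\to\infty$, it gives
\[
E(\epsilon_k)\sim A_k\sum_{j=1}^d\pi_{n_j}=A_k\sum_{j=1}^dn_j^{-1/\sigma^2+o(1)}.
\]
This takes the place of the rate $\sum_jn_j^{-k}$ in Theorem 1 of \cite{Ogden2018}.
For each $j$, the derivatives $h_j^{(p)}(\hat v_j)$ are $O_p(n_j)$ and $G_{jj}$ is
$O_p(n_j^{-1})$, so the hypotheses of that theorem hold one coordinate at a time.
Its conclusion fails when all $n_j=m$ and $d=\lceil m^{\gamma+1}\rceil$. Bounds in
probability on the individual coordinates are therefore not sufficient.

\subsection{A multilevel random intercept model}
\label{sec:multilevel}
Now regard the $d$ clusters as level $2$ of a nested hierarchy with levels
$2,\ldots,L$. Each level-$l$ cluster has an independent $N(0,\sigma_l^2)$ effect,
with $\sigma_l^2>0$, and $v_j-\beta$ is the sum of the effects of the clusters
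containing $j$. Then $\Sigma=\sum_{l=2}^L\sigma_l^2Z_l$, where $(Z_l)_{ij}$ is one if
$i$ and $j$ share a level-$l$ cluster, and zero otherwise.

\begin{proposition}
\label{prop:multi}
This model satisfies Condition \ref{cond:sigma} with
$\sigma^2=\sum_{l=2}^L\sigma_l^2$ and any $K\ge\sigma_2^{-2}$.
\end{proposition}

The proof is in Appendix \ref{app:examples}. It follows that the leading term of
the mean error depends on the hierarchy only through the total variance. The
convergence in probability in Theorem \ref{thm:main}(b) holds if the largest
top-level cluster contains $o(d\pi_m)$ level-$2$ clusters.

\subsection{Impact on approximate likelihood inference}
\label{sec:inference}
Suppose there are $N$ top-level clusters, each containing a fixed number $d_0$ of
level-$2$ clusters nested in the same way, so that $d=Nd_0$. Assume that
$Z_2,\ldots,Z_L$ are linearly independent. The two-level model has $L=2$ and $d_0=1$.

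Let $\Theta$ be a compact convex subset of $\mathbb R\times(0,\infty)^{L-1}$ whose
interior contains the true parameter $\theta_0=(\beta,\sigma_2^2,\ldots,\sigma_L^2)$.
Let $\hat\theta$ and $\tilde\theta$ maximize the exact and approximate likelihoods
over $\Theta$. We let $d$ and $m$ tend to infinity at any relative rate. By Lemma
\ref{lem:transfer} in Appendix \ref{app:examples}, $d^{1/2}(\hat\theta-\theta_0)$ has the
same normal limit as if $v$ were observed. We call $\tilde\theta$ \emph{efficient} if
$d^{1/2}(\tilde\theta-\hat\theta)\to0$ in probability.

\begin{theorem}
\label{thm:probit}
Let $F=\Phi$. Suppose $\tilde\theta$ is based on the order-$k$ Laplace approximation
or, if $L=2$, on adaptive quadrature of order $k$.
\begin{enumerate}
\item[(a)] If $\sigma^2\le1/(k+1)$, then
$\tilde\theta-\hat\theta=O_p(m^{-k-1+\eta})$ for every $\eta>0$.
\item[(b)] If $\sigma^2>1/(k+1)$, then
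\[
\tilde\theta-\hat\theta=-\kappa\,\pi_m\,(0,\sigma_2^2,\ldots,\sigma_L^2)
+o_p(\pi_m+d^{-1/2}),
\]
where $\kappa=2\gamma\sum_{r=0}^\infty w_r\cE'(r+\gamma)$. When $\kappa\ne0$,
$\tilde\theta$ is efficient if and only if $d\pi_m^2\to0$.
\end{enumerate}
For Laplace approximations $\kappa$ is never zero, and has sign
$(-1)^{\lfloor k/2\rfloor}$. For adaptive quadrature $\kappa$ vanishes at most at
isolated values of $\sigma^2$, and $\kappa\to1$ as $\sigma^2\to\infty$.
\end{theorem}

The proof is in Appendix \ref{app:examples}. In part (b), every variance
component is multiplied, to leading order, by $1-\kappa\pi_m$. The first-order
approximation underestimates them all, and the second- and third-order
approximations overestimate them all. If $\kappa\ne0$ and $d\pi_m^2\to\infty$, an interval of
length $O_p(d^{-1/2})$ about $\tilde\sigma_l^2$ has coverage tending to zero.

The threshold for efficiency is $d=m^{2/\sigma^2+o(1)}$, whatever the order. For
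instance, if $\sigma^2>2$ and $d=m$, no Laplace approximation gives an efficient
estimator. \cite{Ogden2018} anticipated that efficiency would require less than a
vanishing error in the log-likelihood. This is so, since the two conditions
involve $d\pi_m^2$ and $d\pi_m$. However, the condition $dm^{-k}\to0$ suggested there
for canonical links is not sufficient for the probit link when $k\sigma^2>2$.

As an example, take $L=2$, $\beta=0$, $\sigma^2=1$ and $k=1$. Then $Y_j$ is uniform on
$\{0,\ldots,m\}$, so $\pi_m=2/(m+1)$. Summing
$\cE_1'(u)=\log u-1/(2u)-\Gamma'(u)/\Gamma(u)$ over the positive integers gives
$\kappa=\log(2\pi)-1+\Gamma'(1)\approx0.26$. The Laplace estimator is efficient if and
only if $d=o(m^2)$. For the logit link, \cite{Ogden2017} finds that $d=o(m^4)$ is enough.

\subsection{The complementary log-log link}
For this link saturated clusters are much more common, and the failure occurs at
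every variance.

\begin{theorem}
\label{thm:cloglog}
In the setting of Section \ref{sec:inference}, let $L=2$ and $F(v)=1-\exp(-e^v)$.
Suppose $\tilde\theta$ is based on adaptive quadrature with any fixed number $q\ge1$ of
points. Then $\pi_m\sim\Phi\{(\beta-\log\log m)/\sigma\}$ and
\[
\tilde\theta-\hat\theta=-\pi_m\,(0,\sigma^2)+o_p(\pi_m+d^{-1/2}).
\]
Hence $\tilde\theta$ is efficient if and only if $d\pi_m^2\to0$. In particular, it is
not efficient if $m\le d^K$ for some $K$.
\end{theorem}

The proof is in Appendix \ref{app:examples}. The relative downward bias in the
variance is asymptotically the probability of saturation, and extra quadrature
points do not reduce even its constant. Efficiency requires
$\log\log m\ge\{\sigma+o(1)\}(\log d)^{1/2}$.

Parts (a) of Theorems \ref{thm:main} and \ref{thm:probit} are upper bounds only. We
have not treated covariates, crossed random effects, or a number of quadrature
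points which grows with $m$.

\begin{appendices}

\section{Proof of main result}
\label{app:main}
The positive constants $c$ and $C$ may change from line to line, and do not depend
on $m$, $d$ or $Y$. We write $\Lambda$ for any quantity $C(\log m)^C$, and take $m$ to be
sufficiently large.

Let $\varrho=-\log F$. For the probit link, the expansion of Mills' ratio, which may be
differentiated, shows that $\varrho^{(p)}(v)\sim(-v)^p\Phi(-v)$ as $v\to\infty$. It also
shows that $\varrho''\to1$ and $\varrho^{(p)}\to0$ for $p\ge3$ as $v\to-\infty$. In addition
$0<\varrho''<1$. Since $h_j(v)=Y_j\varrho(v)+(m-Y_j)\varrho(-v)$, we have, for all $v$ and
each $p\ge2$,
\begin{equation}
\label{eq:hfacts}
cr_j\le h_j''\le m,\qquad|h_j^{(p)}|\le Cm,\qquad
|h_j^{(p)}(v)|\le C(1+|v|)^{p-2}h_j''(v).
\end{equation}

Our first two lemmas apply to both links and both types of approximation. They
concern a one-dimensional integral with exponent $h(v)+P(v)$, where $h$ is the function
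$h_j$ for a response $y$, and $P$ is a strictly convex quadratic. Given a centre $t$ and a
scale $a$, substitute $v=t+x/a$. This does not change the error, and turns the exponent,
up to a constant, into
\[
h(t+x/a)+\xi_1x+\xi_2x^2/2,\qquad\xi_1=P'(t)/a,\quad\xi_2=P''/a^2.
\]
Write $\epsilon(\xi)$ for the error of an approximation of order $k$, and
$a(v)=F'(v)/\{1-F(v)\}$ for the hazard function. For the probit link we consider only
$y\ge m/2$, as the other case follows by changing the sign of $v$.

\begin{lemma}
\label{lem:large}
Let $r=\min(y,m-y)\ge1$ and $t=F^{-1}(y/m)$. Take $a=a(t)$ if $y\ge m/2$, and $a=1$ for the
complementary log-log link if $y<m/2$. There is a $C$ such that $r\ge C(1+|\xi|)$ implies
$|\epsilon(\xi)|\le Cr^{-k}$ and $|\nabla_\xi\epsilon(\xi)|\le Cr^{-k-1}$.
\end{lemma}

From now on $b=F^{-1}(1-1/m)$. For the probit link $a(b)\sim b\sim(2\log m)^{1/2}$.

\begin{lemma}
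\label{lem:small}
Fix $r\ge0$, and take $y=m-r$, $t=b$ and $a=a(b)$. Suppose that $\xi\to(u,0)$ as $m\to\infty$,
where $r+u>0$. Then $\epsilon\to\cE(r+u)$, $\partial\epsilon/\partial\xi_1\to\cE'(r+u)$, and
$\partial\epsilon/\partial\xi_2$ is bounded. Also
$m^r\exp\{-h(b+x/a)-\xi_1x-\xi_2x^2/2\}$ converges to $\exp\{-(r+u)x-e^{-x}\}$, and is
at most $Ce^{-c|x|}$.
\end{lemma}

\begin{lemma}
\label{lem:counts}
Let $F=\Phi$ and assume Condition \ref{cond:sigma}. The following hold uniformly in $j$ and $i\ne j$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:pi} holds, and $\Pr(r_j=r)/\pi_m\to w_r$ for each fixed $r$.
\item[(b)] For each $\eta>0$, $\Pr(r_j\le R)\le C\pi_mR^{\gamma+\eta}$ for all $R\ge1$.
\item[(c)] If $\delta$ is small enough, $E(\tau_i\,1_{j\in S})\le\pi_mm^{-c}$.
\item[(d)] Fix $r$ and $\eta>0$. Given $Y_j=m-r$, with probability $1-O(m^{-c})$ we have
$r_i\ge m^c$ and $|\Phi^{-1}(Y_i/m)-\gamma\Sigma_{ij}b|\le\eta b$.
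\end{enumerate}
\end{lemma}

Summing part (b) over dyadic ranges of $r_j\le m$ gives, for $R\ge0$,
\begin{equation}
\label{eq:tail}
E(\tau_j^{2n}\,1_{r_j\ge R})\le
\begin{cases}
C\pi_m(1+R)^{-c}&\text{if }n>\gamma,\\
m^{-n+o(1)}&\text{if }0<n\le\gamma.
\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:local} gives $E|\epsilon_k|\le\Lambda d\{E\tau_j^{2k}+\Pr(j\in S)\}$. By
Lemma \ref{lem:counts}, $\Pr(j\in S)\le m^{-\gamma+\delta(\gamma+1)+o(1)}$. Since $\delta$ is
arbitrary, part (a) follows from \eqref{eq:tail}.

Now let $\gamma<k$, and fix $\delta$ as in Lemma \ref{lem:counts}(c). By that lemma and
\eqref{eq:tail}, the right-hand side of \eqref{eq:local} has expectation at most
$d\pi_mm^{-c}$. To prove \eqref{eq:main} it remains to show that, uniformly in $j$,
\begin{equation}
\label{eq:slicegoal}
E|\epsilon_{k,j}1_{j\in S}-\cE_k(r_j+\gamma)|=o(\pi_m).
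\end{equation}
By symmetry we may restrict to $Y_j\ge m/2$. The integral defining $\epsilon_{k,j}$ has
\begin{equation}
\label{eq:xi}
\xi_1=\frac1a\Big\{Q_{jj}(t-\beta)+\sum_{i\ne j}Q_{ij}(\hat v_i-\beta)\Big\},
\qquad\xi_2=\frac{Q_{jj}}{a^2}.
\end{equation}
For $j\in S$, both $t$ and $a$ are of exact order $(\log m)^{1/2}$, so $\xi$ is bounded by
Proposition \ref{prop:local}. By Lemma \ref{lem:large} and \eqref{eq:tail}, for large
fixed $R$ the event $r_j\ge R$ contributes at most $C\pi_mR^{-c}$ to \eqref{eq:slicegoal}. It is
therefore enough to condition on $Y_j=m-r$ for a fixed $r$, and to use $t=b$.

Since $h_i'(\hat v_i)=-\{Q(\hat v-\beta1)\}_i$, \eqref{eq:hfacts} gives
\begin{equation}
\label{eq:modeclose}
|\hat v_i-\Phi^{-1}(Y_i/m)|\le\Lambda/r_i\qquad(r_i\ge1).
\end{equation}
Fix a small $\eta>0$. By Markov's inequality, with conditional probability $1-O(m^{-c})$ the
sum of $|Q_{ij}|$ over those $i$ for which the event in Lemma \ref{lem:counts}(d) fails is at most
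$\eta$. In that case, as $|\hat v_i|\le Cb$ and $\gamma\Sigma_{jj}=1$,
\[
\xi_1=\gamma\sum_iQ_{ij}\Sigma_{ij}+O(\eta)+o(1)=\gamma+O(\eta)+o(1).
\]
We use Lemma \ref{lem:small} on this event, and $|\epsilon_{k,j}|\le\Lambda$ on its complement.
Letting $m\to\infty$ and then $\eta\to0$ shows that the conditional mean of
$|\epsilon_{k,j}-\cE_k(r+\gamma)|$ tends to zero. This proves \eqref{eq:main}.

By Lemma \ref{lem:counts}(a) and \eqref{eq:tail}, $X_j=\cE_k(r_j+\gamma)$ has mean
$\{A_k+o(1)\}\pi_m$ and variance $O(\pi_m)$. All terms in the series for $A_k$ have the same
sign, by \eqref{eq:binet}, so $A_k\ne0$. For $i\ne j$, the covariance of $X_i$ and $X_j$ equals
that of $E(X_i\mid v_i)$ and $E(X_j\mid v_j)$. Functions of two jointly normal variables have
absolute correlation at most that of the variables \citep{Gebelein1941}. Hence
$\sum_jX_j$ has variance at most $C\pi_m\sum_{i,j}|\Sigma_{ij}|$, which gives the last assertion.
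\end{proof}

We now prove the three lemmas, and then Proposition \ref{prop:local}.

\begin{proof}[Proof of Lemma \ref{lem:large}]
Let $f(x)=\{h(t+x/a)-h(t)\}/r$. This is convex, with $f(0)=f'(0)=0$. We first check that
\begin{equation}
\label{eq:f}
f''(0)\ge c,\qquad|f^{(p)}(x)|\le Ce^{C|x|}\quad\text{for each }p\ge2.
\end{equation}
The first bound follows from $h''(t)=mF'(t)^2/[F(t)\{1-F(t)\}]$. For $y\ge m/2$ we have
$a\ge c$ and $h=(m-r)\varrho-r\log(1-F)$. Both links satisfy
\[
|\varrho^{(p)}(v)|\le C\{1+a(v)\}^p\{1-F(v)\},\qquad
|\{\log(1-F)\}^{(p)}(v)|\le C\{1+a(v)\}.
\]
At $v=t+x/a$ we have $1+a(v)\le Cae^{C|x|}$, and log-concavity gives
$1-F(v)\le(r/m)e^{-x}$. This proves \eqref{eq:f}. In the remaining case
$h(v)=(m-r)e^v+r\varrho(v)$, where $me^t\le Cr$ and $\varrho^{(p)}$ is bounded, so \eqref{eq:f} holds again.

Put $\zeta=\xi/r$ and $f_\zeta(x)=f(x)+\zeta_1x+\zeta_2x^2/2$. For $|\zeta|\le c$, the minimizer
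$x_\zeta$ of $f_\zeta$ is smooth in $\zeta$ with bounded derivatives, and $f_\zeta''\ge c$ within a
fixed distance of it. With $H=f_\zeta''(x_\zeta)$, define
\begin{align*}
\Delta(z)&=s^{-2}\{f_\zeta(x_\zeta+szH^{-1/2})-f_\zeta(x_\zeta)\}\\
&=\frac{z^2}H\int_0^1(1-u)f_\zeta''(x_\zeta+uszH^{-1/2})\,du.
\end{align*}
Convexity gives $\Delta(z)\ge c\min(z^2,|z/s|)$. By \eqref{eq:f}, each derivative of $\Delta$ in
$(s,\zeta)$ is at most $C(1+|z|)^Ce^{C|sz|}$. So for small $|s|$ the functions
\[
I=\log\int e^{-\Delta(z)}\frac{dz}{(2\pi)^{1/2}},\qquad
I_q=\log\sum_i\alpha_ie^{z_i^2/2-\Delta(z_i)}
\]
have bounded derivatives in $(s,\zeta)$ up to order $2k+1$. Both are even in $s$.

The Laplace error is the Taylor polynomial of $I$ in $s$ of degree $2k-1$, minus $I$,
evaluated at $s=r^{-1/2}$. The quadrature error is $I_q-I$. The coefficient of $s^{2l}$ in
$e^{z^2/2-\Delta(z)}$ is a polynomial in $z$ of degree at most $6l$, which the Gauss rule
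integrates exactly when $l<\lceil q/3\rceil$. Either error therefore vanishes to order $2k$ at
$s=0$, for every $\zeta$. By Taylor's theorem, it and its gradient in $\zeta$ are $O(s^{2k})$.
Finally $\nabla_\xi=r^{-1}\nabla_\zeta$.
\end{proof}

Taking $f(x)=x+e^{-x}-1$ in this proof shows that $\cE(u)=O(u^{-k})$ and
$\cE'(u)=O(u^{-k-1})$ for adaptive quadrature too.

\begin{proof}[Proof of Lemma \ref{lem:small}]
For both links $-\log[m\{1-F(b+x/a)\}]\to x$, locally uniformly and with all derivatives. In
the same sense,
\[
h(b+x/a)-r\log m+\xi_1x+\xi_2x^2/2\to(r+u)x+e^{-x}.
\]
These functions are convex and the limit tends to infinity in both directions, so they are
eventually at least $c|x|-C$. By dominated convergence the log-integral converges, as do its
derivatives in $\xi$, which are multiples of the first two moments. The minimizers converge to
a nondegenerate minimizer. Each approximation, and its gradient in $\xi$, is a continuous
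function of finitely many derivatives at the minimizer and the nodes, and so also converges.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:counts}]
In (a) and (b) we treat $m-Y_j$. The argument for $Y_j$ is symmetric, and the two
contributions add.

For (a), apply Lemma \ref{lem:small} with $P(v)=\gamma(v-\beta)^2/2$, for which $\xi\to(\gamma,0)$.
It gives
\[
\Pr(Y_j=m-r)\sim\frac{\Gamma(r+\gamma)}{r!}\,\frac{\phi_1(b;\beta,\sigma^2)}b
\sim w_r\Gamma(1+\gamma)\Pr(v_j>b).
\]

For (b), let $T(u)=\Pr\{\Phi(-v_j)\le u\}$. By Mills' ratio, $T$ is regularly varying at zero with
index $\gamma$. Potter's bound \citep[Theorem 1.5.6]{Bingham1987}, together with $T\le1$, gives
$T(x/m)\le C\max(1,x)^{\gamma+\eta}T(1/m)$ for all $x>0$. A binomial variable $X$ with mean $\mu$ has
$\Pr(X\le R)\le E(e^{1-X/R})\le e^{1-\mu/(2R)}$. Therefore
\[
\Pr(m-Y_j\le R)\le e\int_0^\infty T(2Rx/m)e^{-x}dx\le CR^{\gamma+\eta}\Pr(v_j>b).
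\]

For (c), the variance of $v_i$ given $v_j$ is at least $1/Q_{ii}\ge1/K$, so
$|\gamma\Sigma_{ij}|\le\rho$ for a constant $\rho<1$. Choose $\delta_1>0$ with $2(1-\delta_1)>1+\rho$.
Outside an event of probability $2\exp(-m^{\delta_1}/4)$, the inequality $r_j\le m^{\delta_1}$ implies
$m\Phi(-|v_j|)\le2m^{\delta_1}$, and hence $v_j^2\ge\{2(1-\delta_1)-o(1)\}\log m$. Since $v_i+v_j$ and
$v_i-v_j$ have variances at most $2\sigma^2(1+\rho)$,
\[
\Pr\{\max(r_i,r_j)\le m^{\delta_1}\}\le m^{-2\gamma(1-\delta_1)/(1+\rho)+o(1)}\le\pi_mm^{-c}.
\]
By (b), the event $r_i>m^{\delta_1}$ contributes at most
$Cm^{-\delta_1/2}\pi_mm^{\delta(\gamma+1)}$ to $E(\tau_i1_{j\in S})$. Any
$\delta\le\delta_1/\{4(\gamma+1)\}$ will do.

For (d), we may assume $\eta<1-\rho$. Each statement below holds with conditional probability
$1-O(m^{-c})$. The exponential bound in Lemma \ref{lem:small} gives $|v_j-b|\le\eta b/4$. Given
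$v_j$ and $Y_j$, the variable $v_i$ is normal with mean $\beta+\gamma\Sigma_{ij}(v_j-\beta)$ and variance at
most $\sigma^2$. Hence $|v_i-\gamma\Sigma_{ij}b|\le\eta b/2$, and so $m\Phi(-|v_i|)\ge m^c$. By Chebyshev's
inequality, $Y_i$ and $m-Y_i$ are then within a factor of two of their conditional means. This
gives $r_i\ge m^c/2$ and $|\Phi^{-1}(Y_i/m)-v_i|\le C$.
\end{proof}

For Proposition \ref{prop:local} we need a maximum principle.

\begin{lemma}
\label{lem:max}
Let $Q$ be positive definite and diagonally dominant, with $(Q^{-1})_{jj}\le\sigma^2$ for all $j$,
and let $T,\eta\ge0$. If $\sgn(x_j)(Qx)_j\le\eta$ whenever $|x_j|>T$, then
$\|x\|_\infty\le T+\sigma^2d\eta$.
\end{lemma}
\begin{proof}
Let $z_j=\sgn(x_j)(|x_j|-T)_+$. Then $\|x-z\|_\infty\le T$, and $(x-z)_j=T\sgn(z_j)$ when
$z_j\ne0$. Diagonal dominance gives $z^TQ(x-z)\ge0$. Therefore
$\sigma^{-2}\|z\|_\infty^2\le z^TQz\le z^TQx\le d\eta\|z\|_\infty$.
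\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
We gradually remove the dependence between each coordinate in $S$ and all other coordinates,
and then expand the integral over the coordinates outside $S$.

\emph{Step 1: bounds at the mode.}
We have $\{Q(\hat v-\beta1)\}_j=-h_j'(\hat v_j)$ and $-\sgn(v)h_j'(v)\le2m\Phi'(v)$. Apply
Lemma \ref{lem:max} to $\hat v-\beta1$ with $T=C(\log m)^{1/2}$. As $d\le m^K$, it gives
$|\hat v_j|\le C(\log m)^{1/2}$, and hence $|h_j'(\hat v_j)|\le\Lambda$.

Thus $Y_j|\varrho'(\hat v_j)|$ and $(m-Y_j)|\varrho'(-\hat v_j)|$ differ by at most $\Lambda$. One of them is at
most $\Lambda r_j$, so both are at most $\Lambda\tau_j^{-2}$. Put $D_j=h_j''(\hat v_j)>0$ and
$D=\operatorname{diag}(D_j)$. From $\varrho''(v)\le C(1+|v|)|\varrho'(v)|$ and \eqref{eq:hfacts}, for each $p\ge2$,
\begin{equation}
\label{eq:D}
cr_j\le D_j\le\Lambda\tau_j^{-2},\qquad
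|h_j^{(p)}(\hat v_j+x)|\le\Lambda D_j\quad(|x|\le1/\log m).
\end{equation}
For the last bound we used $|(\log h_j'')'|\le C(\log m)^{1/2}$ on this interval.

\emph{Step 2: moments.}
Form $Q^0$ from $Q$ by setting to zero the off-diagonal entries in the rows and columns indexed
by $S$. Let $Q^\lambda=\lambda Q+(1-\lambda)Q^0$ for $0\le\lambda\le1$. These matrices are positive definite and
diagonally dominant. The diagonal entries of $(Q^0)^{-1}$ are conditional variances of the $v_j$, so
convexity of the matrix inverse gives $\{(Q^\lambda)^{-1}\}_{jj}\le\sigma^2$. Define
\begin{align*}
\psi_j(x)&=h_j(\hat v_j+x)-h_j(\hat v_j)-h_j'(\hat v_j)x,\\
V_{\lambda,s}(x)&=\sum_js^{-2}\psi_j(sx_j)+\tfrac12x^TQ^\lambda x\qquad(0<s\le1).
\end{align*}
Then $V_{1,1}(x)=g(\hat v+x)-g(\hat v)$. In the rest of this proof, expectations and $L^p$ norms refer to
the density proportional to $\exp(-V_{\lambda,s})$. We claim that, for each $p$,
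\begin{equation}
\label{eq:moments}
\|x_j\|_{L^p}\le\Lambda\tau_j.
\end{equation}

A density whose negative logarithm has Hessian at least $Q^\lambda$ has covariance at most
$(Q^\lambda)^{-1}$ \citep{Brascamp1976}. Applied to all exponential tilts, this shows that
$x_j-Ex_j$ is sub-Gaussian with variance parameter $\sigma^2$. Integration by parts gives
$(Q^\lambda Ex)_j=-E\{s^{-1}\psi_j'(sx_j)\}$. The function inside the expectation has the sign of $x_j$,
and is at most $m|x_j|$ in size. Hence if $|Ex_j|>T$,
\[
\sgn(Ex_j)(Q^\lambda Ex)_j\le Cm\exp\{-T^2/(2\sigma^2)\}.
\]
Lemma \ref{lem:max} gives $|Ex_j|\le\Lambda$, so $\|x_j\|_{L^p}\le\Lambda$ for all $j$.

Now condition on all coordinates but $x_j$. The second derivative of $V_{\lambda,s}$ in $x_j$ is at least
$cr_j+Q_{jj}\ge c\tau_j^{-2}$, and its first derivative at zero is $\sum_{i\ne j}Q^\lambda_{ij}x_i$. So the
conditional mode has $L^p$ norm at most $\Lambda\tau_j^2$. By strong convexity, the distance of $x_j$ from this
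mode has $L^p$ norm at most $C\tau_j$. This proves \eqref{eq:moments}.

\emph{Step 3: removing the dependence.}
Let $U=\sum_{j\in S}\sum_{i\ne j}|Q_{ij}|\tau_i$. By \eqref{eq:moments},
\[
\Big|\frac{d}{d\lambda}\log\int e^{-V_{\lambda,1}}\Big|=\tfrac12\big|E\{x^T(Q-Q^0)x\}\big|\le\Lambda U.
\]
We prove the same bound for the order-$k$ approximation to this log-integral. It is given by
\eqref{eq:graph} and the formula for $\tilde\ell_1$, now with $G=(D+Q^\lambda)^{-1}$. Since
$G_{jj}\le\min(\sigma^2,D_j^{-1})$, we have $|G_{ij}|\le C\tau_i\tau_j$. This deals with the
log-determinant. We also have
\begin{equation}
\label{eq:markov}
\sum_j|G_{ij}|D_j\le1,\qquad\sum_j|G_{ij}|D_j\tau_j\le C\tau_i.
\end{equation}
To see this, suppose $(D+Q^\lambda)x=Dy$ with $\|y\|_\infty\le1$. Diagonal dominance, at a coordinate where
$|x_i|$ is largest, gives $\|x\|_\infty\le1$. If also $|y_j|\le\tau_j$ for all $j$, then
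$(D_i+Q_{ii})|x_i|\le D_i\tau_i+K$, so $|x_i|\le C\tau_i$. Choosing the signs of $y$ to match row $i$ of $G$
gives \eqref{eq:markov}.

Differentiating \eqref{eq:graph} in $\lambda$ replaces one edge factor by
\[
-\sum_{i,i'}G_{j(\nu)i}\,(Q-Q^0)_{ii'}\,G_{i'j(\nu')}.
\]
For fixed $i$ and $i'$, the coefficient of $(Q-Q^0)_{ii'}$ is a graph sum in which that edge has been cut
into two pendant edges, with ends fixed at $i$ and $i'$. Take a tree rooted at the end $i$ which spans the
free vertices of its component. Some edge of the component is outside the tree, because all free
vertices have degree at least three. Bound that edge by $C\tau_j$, where $j$ is the index at one of its
free ends. Bound other edges outside the tree by $C$, and each vertex factor by $\Lambda D_{j(\nu)}$. Summing
from the leaves to the root with \eqref{eq:markov} gives $\Lambda\tau_i$. If there is a second component, root
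it at $i'$; it contributes at most $\Lambda$. By symmetry the coefficient is at most
$\Lambda\min(\tau_i,\tau_{i'})$, so the derivative is at most $\Lambda U$.

Thus $\epsilon_k$ is within $\Lambda U$ of the error at $\lambda=0$. There the integral factorizes, and the error is
$\sum_{j\in S}\epsilon_{k,j}$ plus the error for the coordinates outside $S$.

The integral defining $\epsilon_{k,j}$ has exponent $\psi_j(x)+Q_{jj}x^2/2$. Its second derivative is at least
$c\tau_j^{-2}$ everywhere, and at most $\Lambda\tau_j^{-2}$ for $|x|\le1/\log m$. So the integral and its first-order
approximation both lie between $\tau_j/\Lambda$ and $C\tau_j$. The higher terms are at most $\Lambda$ by \eqref{eq:D}.
Hence $|\epsilon_{k,j}|\le\Lambda$.

\emph{Step 4: the coordinates outside $S$.}
We use repeated integration by parts, as \cite{Bricmont1980} do for lattice spin systems. Take $\lambda=0$, and
restrict all indices and matrices to the complement of $S$. Put $z_j=D_j^{1/2}x_j$, and
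\[
W_j(z)=\psi_j(D_j^{-1/2}z)-z^2/2,\qquad\Omega=(I+D^{-1/2}QD^{-1/2})^{-1}.
\]
The exponent becomes $z^T\Omega^{-1}z/2+\sum_js^{-2}W_j(sz_j)$. Since $D_j\ge cm^\delta$, the symmetric
matrix $|\Omega|=(|\Omega_{ij}|)$ has row sums at most $2$. Define $\omega_j$ by
$(\omega_j^{2k})_j=\sum_{n\ge0}(|\Omega|/4)^n(\tau_j^{2k})_j$. Then
\begin{equation}
\label{eq:omega}
\tau_j\le\omega_j,\qquad\sum_i|\Omega_{ji}|\omega_i^{2k}\le4\omega_j^{2k},\qquad
\sum_j\omega_j^{2k}\le2\sum_j\tau_j^{2k}.
\end{equation}

For $p\ge3$, $|W_j^{(p)}(z)|$ is at most $\Lambda\tau_j^{p-2}$ when $|z|\le m^{\delta/4}$, and at most $Cm$ everywhere.
Each moment of $z_j$ is at most $\Lambda$, by \eqref{eq:D} and \eqref{eq:moments}, so
$\Pr(|z_j|>m^{\delta/4})$ decays faster than any power of $m$. For each $M\ge1$, Taylor's theorem now gives
\begin{equation}
\label{eq:W}
\Big\|s^{-1}W_j'(sz_j)-\sum_{n=1}^{M-1}s^nW_{jn}z_j^{n+1}\Big\|_{L^2}\le\Lambda(s\tau_j)^M,
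\end{equation}
where $W_{jn}=W_j^{(n+2)}(0)/(n+1)!$ satisfies $|W_{jn}|\le\Lambda\tau_j^n$.

We claim that for $0\le M\le2k$ the expectation of $z_{j_1}\cdots z_{j_p}$ differs from a polynomial in $s$ of
degree less than $M$ by at most $\Lambda(s\bar\omega)^M$, for all $0<s\le1$. Here
$\bar\omega=\max(\omega_{j_1},\ldots,\omega_{j_p})$, and $\Lambda$ may depend on $p$. For $M=0$ this is the moment bound, and for
$p=0$ and $M\ge1$ there is no error. We use induction on $M$ and, for fixed $M$, on $p$. Write the monomial as $z_jP$.
Integration by parts gives
\[
E(z_jP)=\sum_i\Omega_{ji}E\{\partial_iP-P\,s^{-1}W_i'(sz_i)\}.
\]
The terms $\partial_iP$ have lower degree and involve no new indices. In the other terms, insert \eqref{eq:W},
and apply the claim to $Pz_i^{n+1}$ with $M-n$ in place of $M$. By \eqref{eq:omega}, the resulting error is at most
\[
\Lambda s^M\sum_i|\Omega_{ji}|\max(\bar\omega,\omega_i)^M
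\le\Lambda(s\bar\omega)^M\sum_i|\Omega_{ji}|\{1+(\omega_i/\bar\omega)^{2k}\}\le6\Lambda(s\bar\omega)^M.
\]
This proves the claim.

Let $\ell(s)$ be the function \eqref{eq:ls} for these coordinates. Then
$\ell'(s)=-\sum_jE[\partial_s\{s^{-2}W_j(sz_j)\}]$. Expanding as in \eqref{eq:W},
\[
\ell'(s)=-\sum_j\sum_{n=1}^{2k-1}\frac{n}{n+2}s^{n-1}W_{jn}E(z_j^{n+2})
+O\Big(\Lambda s^{2k-1}\sum_j\tau_j^{2k}\Big).
\]
Apply the claim with $M=2k-n$, and integrate from $0$ to $s$. We find that $\ell(s)$ is within
$\Lambda s^{2k}\sum_j\tau_j^{2k}$ of a polynomial of degree less than $2k$. By uniqueness of asymptotic expansions, the
value of this polynomial at $s=1$ is the order-$k$ Laplace approximation. With Step 3, this proves \eqref{eq:local}.
\end{proof}

\section{Proofs for applications}
\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:multi}]
Give each cluster, at any level, the sum of its own effect and the effects of the clusters above it. The quadratic
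form in the joint density of these sums is a positive combination of squared differences between a cluster and its
parent, and of squares of top-level values. Its matrix is therefore diagonally dominant. Taking a Schur complement
preserves diagonal dominance, so $Q$ is diagonally dominant. Finally $\Sigma-\sigma_2^2I$ is non-negative definite, so
$Q_{jj}\le\sigma_2^{-2}$.
\end{proof}

From now on $\nabla$ is the gradient in $\theta$, and $E$, $\Sigma$, $\gamma$ and $\pi_m$ refer to $\theta_0$. Write $\ell^*$ and $\epsilon^*$
for the log-likelihood and the error of one top-level cluster, and $\epsilon$ for the total error. Let $\phi_\theta$ be the
normal density of the $d_0$ effects $v$ in that cluster, with precision matrix $Q_\theta$, and let $\cI$ be its Fisher
information at $\theta_0$.

\begin{lemma}
\label{lem:transfer}
For either link, $N^{1/2}(\hat\theta-\theta_0)$ is asymptotically normal with mean zero and covariance $\cI^{-1}$. If
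$E\sup_\Theta|\nabla\epsilon^*|\to0$, then $\tilde\theta$ is consistent and
\begin{equation}
\label{eq:transfer}
\tilde\theta-\hat\theta=\{\cI^{-1}+o_p(1)\}N^{-1}\nabla\epsilon(\tilde\theta).
\end{equation}
\end{lemma}
\begin{proof}
The derivatives of $\ell^*$ are polynomials, with coefficients smooth in $\theta$, in the moments of $v$ given $Y$ under
$\theta$. This conditional distribution is strongly log-concave, so its moments about its mode $\hat v_\theta$ are bounded.
In particular $\hat v_{\theta_0}$ has bounded moments, because $v$ does. The gradient in $v$ of $g(\cdot\,;\theta)$ at
$\hat v_{\theta_0}$ is $O(1+|\hat v_{\theta_0}|)$, so $|\hat v_\theta|\le C(1+|\hat v_{\theta_0}|)$. Thus the derivatives of $\ell^*$ have
envelopes over $\Theta$ with all moments bounded in $m$.

As $m\to\infty$, $h_j/m$ converges in probability to a strictly convex function minimized at the true $v_j$. So the
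conditional distribution concentrates at the true $v$, uniformly in $\theta$. It follows that
$\sup_\Theta|\nabla^p\ell^*-\nabla^p\log\phi_\theta(v)|\to0$ in $L^2$ for $p=1,2$.

Hence $N^{-1}\nabla\ell$ and $N^{-1}\nabla^2\ell$ differ by $o_p(1)$, uniformly on $\Theta$, from their counterparts for
directly observed random effects. The same is true of $N^{-1/2}\nabla\ell(\theta_0)$, since both scores are sums of independent
terms with mean zero. The normal model is identifiable, so $\hat\theta$ is consistent, and a Taylor expansion gives its limit.
Under the extra hypothesis, $N^{-1}\sup_\Theta|\epsilon(\theta)-\epsilon(\theta_0)|=o_p(1)$, so $\tilde\theta$ is consistent too.
Expanding $\nabla\ell$ about $\hat\theta$ in $\nabla\ell(\tilde\theta)+\nabla\epsilon(\tilde\theta)=0$ gives \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:probit}]
We begin with Laplace approximations, and work with one top-level cluster. Its dimension is fixed, the set $S$ does not
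depend on $\theta$, and Proposition \ref{prop:local} holds uniformly on a compact neighbourhood of $\Theta$.

\emph{Step 1: each derivative in $\theta$ of $\epsilon^*$ and of $\epsilon_{k,j}$ is at most $\Lambda$.}
For $\ell^*$ this follows from \eqref{eq:moments} and the bound on $\hat v$. For the approximation, consider polynomials in
\[
\hat v_j,\qquad G_{ij},\qquad G_{ij}h_j^{(p)}(\hat v_j)\quad(p\ge2),
\]
with coefficients smooth in $\theta$. Each is at most $\Lambda$, by \eqref{eq:D} and \eqref{eq:markov}. The class is closed under
differentiation, because
\begin{equation}
\label{eq:diff}
\partial\hat v=-G\,\partial\{Q_\theta(v-\beta1)\}\big|_{v=\hat v},\qquad
\partial G=-G\{\operatorname{diag}(h_j^{(3)}\partial\hat v_j)+\partial Q_\theta\}G.
\end{equation}
It contains the components of $\nabla\tilde\ell_1$. It also contains the sums \eqref{eq:graph}, since in a connected graph with a
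cycle each vertex can be given its own incident edge. The same argument in one dimension, with the chain rule, applies to
$\epsilon_{k,j}$.

\emph{Step 2: differentiating \eqref{eq:local}.}
The Landau--Kolmogorov inequality states that, for each $n\ge2$,
\[
\sup_\Theta|\nabla f|\le C\big\{\sup|f|+(\sup|f|)^{1-1/n}(\sup|\nabla^nf|)^{1/n}\big\},
\]
where the suprema on the right are over a fixed neighbourhood of $\Theta$. Note that $\tau_j\ge m^{-1/2}$. If $S$ is not empty, the
right-hand side of \eqref{eq:local} is at most $\Lambda\sum_{j\in S}\sum_{i\ne j}\tau_i$. Taking $n$ large and using Step 1, we obtain, for any
$\eta>0$,
\begin{equation}
\label{eq:Snonempty}
\sup_\Theta\Big|\nabla\epsilon^*-\sum_{j\in S}\nabla\epsilon_{k,j}\Big|\le m^\eta\sum_{j\in S}\sum_{i\ne j}\tau_i.
\end{equation}

If $S$ is empty, put $\bar\tau=\max_j\tau_j$ and write $\epsilon^*=\epsilon_{k+1}-e_k$. The same argument at order $k+1$ gives
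$|\nabla\epsilon_{k+1}|\le m^\eta\bar\tau^{2k+2}$. The bounds $|G_{ij}|\le C\tau_i\tau_j$ and $|h_j^{(p)}(\hat v_j)|\le\Lambda\tau_j^{-2}$ show that
each term of $e_k$ is at most $\Lambda\bar\tau^{2k}$. By \eqref{eq:diff}, the derivative of each factor obeys its bound multiplied by
$\Lambda\bar\tau^2$. Hence
\begin{equation}
\label{eq:Sempty}
\sup_\Theta|\nabla\epsilon^*|\le2m^\eta\sum_j\tau_j^{2k+2}\qquad\text{if $S$ is empty}.
\end{equation}
Since $\eta$ and $\delta$ are arbitrary, Step 1, \eqref{eq:Sempty}, \eqref{eq:tail} and Lemma \ref{lem:counts}(b) give
\[
E\sup_\Theta|\nabla\epsilon^*|\le m^{-\min(k+1,\gamma)+o(1)}.
\]
So Lemma \ref{lem:transfer} applies, and part (a) follows.

\emph{Step 3: the leading term.}
Let $\gamma<k+1$, and define $\gamma_j(\theta)=\gamma(Q_\theta\Sigma)_{jj}$. Let $\Theta_0$ be a closed ball about $\theta_0$ on which every
$\gamma_j\ge\gamma/2$. We claim that
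\begin{equation}
\label{eq:score}
E\sup_{\Theta_0}\Big|\nabla\epsilon^*-\sum_{j=1}^{d_0}\cE'(r_j+\gamma_j)\nabla\gamma_j\Big|=o(\pi_m).
\end{equation}
Choose $\delta$ as in Lemma \ref{lem:counts}(c), and then $\eta$ small. The bounds \eqref{eq:Snonempty} and \eqref{eq:Sempty} then contribute
$o(\pi_m)$, so we may replace $\nabla\epsilon^*$ by $\sum_{j\in S}\nabla\epsilon_{k,j}$. By \eqref{eq:diff}, $|\nabla\hat v_i|\le Cb\tau_i$. For $j\in S$, the
vector $\xi$ in \eqref{eq:xi} and its gradient are therefore bounded. By Lemma \ref{lem:large} and \eqref{eq:tail}, terms with $r_j\ge R$
contribute at most $C\pi_mR^{-c}$ when $R$ is large.

Given $Y_j=m-r$ with $r$ fixed, we use Lemma \ref{lem:counts}(d) and \eqref{eq:modeclose}, which holds for every $\theta$. With probability
$1-O(m^{-c})$, $\xi$ and its gradient are within any prescribed distance of $(\gamma_j,0)$ and its gradient, uniformly on $\Theta_0$. We use Lemma
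\ref{lem:small} on this event, and Step 1 on its complement. The case $Y_j=r$ is symmetric. This proves \eqref{eq:score}.

For adaptive quadrature $d_0=1$, and $\xi$ and its gradient are bounded for every response. Lemmas \ref{lem:large} and \ref{lem:small} give
$\sup_\Theta|\nabla\epsilon^*|\le C\tau_1^{2k+2}$ directly, and also the limit for each fixed $r$. Part (a) and \eqref{eq:score} follow from \eqref{eq:tail}.

\emph{Step 4: the estimator.}
By \eqref{eq:score}, $N^{-1}\nabla\epsilon(\tilde\theta)$ is within $o_p(\pi_m)$ of the average over top-level clusters of
$\sum_j\cE'(r_j+\gamma_j)\nabla\gamma_j$, evaluated at $\tilde\theta$. By consistency, continuity for each fixed $r$, and \eqref{eq:tail}, we may replace
$\tilde\theta$ by $\theta_0$ at a further cost of $o_p(\pi_m)$. The resulting average has variance $O(\pi_m/N)$. Therefore
\[
N^{-1}\nabla\epsilon(\tilde\theta)=\pi_m\sum_{r=0}^\infty w_r\cE'(r+\gamma)\sum_j\nabla\gamma_j(\theta_0)+o_p(\pi_m+d^{-1/2}).
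\]
Restrict $Q$ and the $Z_l$ to one top-level cluster. At $\theta_0$, the derivative of $\sum_j\gamma_j=\gamma\tr(Q_\theta\Sigma)$ is zero in $\beta$ and
$-\gamma\tr(QZ_l)$ in $\sigma_l^2$. The information matrix has entries $\frac12\tr(QZ_lQZ_{l'})$ for the variance components, which are orthogonal to
$\beta$. Since $\sum_{l'}\sigma_{l'}^2Z_{l'}=\Sigma$, we obtain
\[
\sum_j\nabla\gamma_j(\theta_0)=-2\gamma\,\cI\,(0,\sigma_2^2,\ldots,\sigma_L^2)^T.
\]
Substituting into \eqref{eq:transfer} proves part (b).

\emph{Step 5: the constant.}
For Laplace approximations the sign of $\kappa$ follows from \eqref{eq:binet}. For adaptive quadrature,
\[
\cE(u)-\cE_1(u)=\log\sum_i\alpha_i\exp\big\{z_i^2/2-u\big(e^{-z_i/\sqrt u}-1+z_i/\sqrt u\big)\big\}.
\]
The right-hand side is analytic on $(0,\infty)$. By symmetry of the nodes, it is also analytic in $1/u$ near $u=\infty$. Stirling's series is valid in a complex
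sector, so $\cE'(u)=O(|u|^{-k-1})$ for large $u$ in that sector. As $|w_r|\le Cr^{\operatorname{Re}\gamma-1}$ locally uniformly in $\gamma$, it follows that $\kappa$ is
analytic in $\gamma\in(0,k+1)$.

As $u\to0$, $u\cE_1'(u)\to1/2$. In the sum above, terms with $z_i\ge0$ tend to positive constants, terms with $z_i<0$ tend to zero, and $u$ times the derivative of
each term tends to zero. Hence $2\gamma\cE'(\gamma)\to1$ as $\gamma\to0$. The terms of $\kappa$ with $r\ge1$ contribute $O(\gamma)$. So $\kappa\to1$, and the zeros of $\kappa$
are isolated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cloglog}]
Here $b=\log\log m$. Put $a=a(b)=\log m$ and $\eta=a^{-1/2}$. Then
\begin{equation}
\label{eq:wall}
m\{1-F(b+\eta)\}\le e^{-\sqrt a},\qquad m\{1-F(b-\eta)\}\ge e^{\sqrt a/2}.
\end{equation}
Under any $\theta\in\Theta$, the event $v>b$ has probability at least $e^{-Cb^2}$, and the probability of $|v-b|\le\eta$ is smaller by a factor $O(b\eta)$. Note that
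$e^{Cb^2-c\sqrt a}\to0$ and $b^C\eta\to0$. Also $F(v)\sim e^v$ as $v\to-\infty$, so $\Pr(Y<m^{1/2})\le e^{-ca^2}$. These facts and \eqref{eq:wall} give
\[
\pi_m\sim\Pr(Y=m)\sim\Pr(v>b),\qquad\Pr(1\le m-Y\le e^{\sqrt a/4})=o(\pi_m).
\]

We first show that $E(\sup_\Theta|\nabla\epsilon^*|\,1_{Y<m})=o(\pi_m)$. If $Y=m-r$ with $1\le r\le m/2$, then $\xi$ and its gradient are bounded, and $\xi\to0$ for fixed $r$.
Lemmas \ref{lem:large} and \ref{lem:small} give $|\nabla\epsilon^*|\le Cr^{-2}$, so these responses contribute $o(\pi_m)+O(e^{-\sqrt a/2})$. If $m^{1/2}\le Y<m/2$, then $\xi$ and its
gradient are $O(a)$, and Lemma \ref{lem:large} gives $|\nabla\epsilon^*|\le Ca/m$. If $Y<m^{1/2}$, then $-a\le\hat v\le0$. Since $g''\ge c$, all nodes are within $C$ of $\hat v$, where the
derivatives of $g$ are $O(m)$. Thus $|\nabla\epsilon^*|\le m^C$, on an event of probability at most $e^{-ca^2}$. All three contributions are $o(\pi_m)$.

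Now let $Y=m$, and let $\theta=(\beta,\sigma^2)$ denote a general point of $\Theta$. All estimates below are uniform in $\theta$. By \eqref{eq:wall}, the first two moments of $v$ given $Y$ differ by
$o(1)$ from those of $N(\beta,\sigma^2)$ truncated to $v>b$. They are $b-\beta+o(1)$ for $v-\beta$, and $(b-\beta)^2+2\sigma^2+o(1)$ for $(v-\beta)^2$. Hence
\begin{equation}
\label{eq:exactscore}
\nabla\ell^*=\Big(\frac{b-\beta}{\sigma^2},\ \frac{(b-\beta)^2}{2\sigma^4}+\frac1{2\sigma^2}\Big)+o(1).
\end{equation}

For $|v-b|\le2\eta$ we have $h(v)\sim m\{1-F(v)\}$ and $h^{(p)}(v)\sim(-a)^ph(v)$. The mode solves $-h'(\hat v)=\zeta$, where $\zeta=(\hat v-\beta)/\sigma^2$, so \eqref{eq:wall} gives
$|\hat v-b|\le\eta$. Then $\zeta\sim b/\sigma^2$, $g''(\hat v)\sim a\zeta$ and $g'''(\hat v)\sim-a^2\zeta$. Implicit differentiation gives
\[
a\nabla\hat v\to(0,\sigma^{-2}),\qquad\nabla\log g''(\hat v)\to(0,-\sigma^{-2}).
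\]
The derivative of $-\frac12\log g''(\hat v)$ therefore cancels, in the limit, that of the term $-\frac12\log\sigma^2$ from the normal density. So
\begin{equation}
\label{eq:lapscore}
\nabla\tilde\ell_1=\Big(\frac{b-\beta}{\sigma^2},\ \frac{(b-\beta)^2}{2\sigma^4}\Big)+o(1).
\end{equation}

It remains to treat the sum in \eqref{eq:agq}. Let $\delta_i=z_ig''(\hat v)^{-1/2}$. If $z_i\ne0$ this is of exact order $(ab)^{-1/2}=o(\eta)$, and $|\nabla\delta_i|\le C|\delta_i|$. We have
\[
\Delta_i=h(\hat v+\delta_i)-h(\hat v)+\zeta\delta_i+\delta_i^2/(2\sigma^2).
\]
The last three terms tend to zero together with their gradients. If $z_i\ge0$ the same is true of the first, because $0\le h\le h(\hat v)$ and $|h'|\le\zeta$ to the right of $\hat v$. If $z_i<0$, then
$h(\hat v+\delta_i)\ge h(\hat v)e^{a|\delta_i|/2}$, which exceeds every power of $a$, and its gradient is at most $Ca$ times its value. In that case $e^{-\Delta_i}$ and its gradient tend to zero. At least one node is
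non-negative, so the gradient of the logarithm of the sum in \eqref{eq:agq} tends to zero.

Combining this with \eqref{eq:exactscore} and \eqref{eq:lapscore} gives
\[
E\sup_\Theta\Big|\nabla\epsilon^*+1_{Y=m}\Big(0,\frac1{2\sigma^2}\Big)\Big|=o(\pi_m).
\]
The proportion of clusters with $Y_j=m$ is $\pi_m+o_p(\pi_m+d^{-1/2})$, and at the true parameter $\cI^{-1}=\operatorname{diag}(\sigma^2,2\sigma^4)$. Lemma \ref{lem:transfer} now gives the expansion.
Finally $\pi_m=m^{-o(1)}$, so $m\le d^K$ implies $d\pi_m^2\to\infty$.
\end{proof}

\end{appendices}

\end{document}
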